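# A short proof of the linear and superlinear rates of high-order proximal-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh, Iusem, Kabgani, and Lara established linear and superlinear rates for the high-order proximal-point algorithm (HiPPA) on uniformly quasiconvex functions. We derive their theorem, together with global convergence, from one elementary estimate. It comes from a single comparison along the segment joining an iterate to the minimizer, evaluated at both ends of that segment. The proof uses no uniform convexity of powers of the norm, no Moreau envelope, no subdifferential, and no cluster points. It also gives more. Suppose that the regularization has order $p$ and the modulus is at least $\rho t^q$ near the origin, with $q>1$. Then (i) for $p=q$, the local rate is linear for every positive lower bound on the proximal parameters, with an improved factor when $p\neq2$; (ii) for every $p>q$, the rate is superlinear of order $(p-1)/(q-1)$.

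**Key words.** nonconvex optimization, uniform quasiconvexity, high-order proximal-point algorithm, linear and superlinear convergence

**MSC codes.** 65K05, 90C26

## 1. Introduction

This note concerns the constrained problem

$$\min_{x\in C} f(x),$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is finite and uniformly quasiconvex on a nonempty convex set $C$. Given an order $p>1$ and parameters $\gamma_k\ge\gamma_{\min}>0$, the high-order proximal-point algorithm starts from $x^0\in C$ and selects

$$x^{k+1}\in\operatorname*{argmin}_{y\in C}\Big(f(y)+\frac1{p\gamma_k}\|x^k-y\|^p\Big).\tag{HiPPA}$$

The choice $p=2$ gives the classical proximal-point algorithm [11].

The main theorem of Ahookhosh, Iusem, Kabgani, and Lara [2, Theorem 4.9], restated below as Corollary 3.4, gives linear or superlinear rates for HiPPA in four regimes. Their proof has two parts. First, convergence is obtained by identifying cluster points with proximal fixed points, these with Dini stationary points, and these with the minimizer [2, Theorems 3.23, 4.6, and 4.7]. Second, separate recursions are proved for $p<2$, $p=2$, and $p>2$ [2, Lemma 4.8]. Each rests on its own quantitative convexity inequality for $\|\cdot\|^p$, and the one for $p<2$ holds only on bounded sets. Uniform convexity of $\|\cdot\|^p$ is used again in the later analysis of quasar-convex functions in [1].

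Several ideas used here come from earlier work. For $p=2$ and strongly quasiconvex functions, testing a proximal point along a segment appears in Lara [5, Proposition 7], and the same test points are used in [2]. Pischke [10] built a compactness-free convergence proof on this test, using the monotonicity of the distances to the minimizer. Khanh and Lara [4] obtained the linear rate for $p=2$ under strong star quasiconvexity, which involves only segments ending at the minimizer.

For general $p$, first-order inequalities like (3.3) below are known under additional regularity. Kabgani, Lara, and Ahookhosh [3, Proposition 6] derive one for locally Lipschitz, strongly quasar-convex functions through the Clarke subdifferential. Lee and Park [7, Theorem 3.1] use one for differentiable, uniformly convex functions, and bound the step length by the sum of two consecutive errors. For monotone operators, a step of order $p$ is a classical step with an implicit parameter, and higher-order rates are known under growth conditions; see Luque [8], Laude and Patrinos [6], and, for convex minimization, [9]. None of these settings contains that of [2], where the objective may be both nonconvex and discontinuous.

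### 1.1. Contribution

The note makes two contributions.

**(i) One estimate for convergence and all rates.** One end of the segment test gives a first-order inequality in which the step length $s=\|x^{k+1}-x^k\|$ appears only through the factor $s^{p-2}$. The other end bounds $s$ from above, and the triangle inequality bounds it from below. Eliminating $s$ leaves an inequality between two consecutive errors (Lemma 3.1), which replaces both parts of the proof in [2]. Its only other tools are the gradient of $\|\cdot\|^p$ and the Cauchy–Schwarz inequality.

**(ii) Stronger conclusions.** The same argument removes the restriction $\gamma_{\min}>1/\rho$ that [2] imposes in two regimes, improves the linear factors for $p\ne2$, and gives superlinear convergence whenever $p>q>1$ (Theorem 3.3).

### 1.2. Organization

Section 2 fixes the notation and assumptions. Section 3 proves the one-step estimate, global convergence, and the rates. Section 4 concludes.

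## 2. Preliminaries and notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbb N_0=\{0,1,2,\dots\}$. For $p>1$, the function $h(u):=\frac1p\|u\|^p$ is differentiable on $\mathbb R^n$, with

$$\nabla h(0)=0,\qquad \nabla h(u)=\|u\|^{p-2}u\quad(u\ne0).\tag{2.1}$$

**Definition 2.1 (Uniform quasiconvexity).** A *modulus* is a nondecreasing function $\phi:[0,\infty)\to[0,\infty]$ that vanishes exactly at $0$. A function $f$, finite on a convex set $C$, is *uniformly quasiconvex on $C$ with modulus $\phi$* if, for all $u,v\in C$ and $\lambda\in[0,1]$,

$$f(\lambda u+(1-\lambda)v)+\lambda(1-\lambda)\phi(\|u-v\|)\le\max\{f(u),f(v)\}.\tag{2.2}$$

Taking $\lambda=\frac12$ shows that $\phi(\|u-v\|)$ is finite for $u,v\in C$, and that $f$ has at most one minimizer on $C$.

**Assumption 2.2 (Standing assumptions).** The function $f$ is finite and uniformly quasiconvex with modulus $\phi$ on a convex set $C$, and $\bar x$ minimizes $f$ on $C$. The sequence $\{x^k\}_{k\in\mathbb N_0}\subseteq C$ satisfies (HiPPA) with $p>1$ and $\gamma_k\ge\gamma_{\min}>0$.

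In [2], it is also assumed that $C$ is closed, that $f$ is lower semicontinuous (lsc) and coercive, and that $\{\gamma_k\}$ is bounded above. In that setting, $f$ and the objective of each subproblem attain their minima on $C$ by the Weierstrass theorem. Hence $\bar x$ and the iterates exist, and Assumption 2.2 holds. We make no other use of these extra hypotheses.

The error at iteration $k$ is denoted by

$$e_k:=\|x^k-\bar x\|.$$

## 3. High-order proximal-point algorithm

### 3.1. Convergence analysis

All our results follow from the next lemma.

**Lemma 3.1 (One-step estimate).** *Let Assumption 2.2 hold. If $e_{k+1}>0$, then $e_{k+1}<e_k$ and*

$$\gamma_k\,\frac{\phi(e_{k+1})}{e_{k+1}}\le
\begin{cases}
(e_k-e_{k+1})^{p-1}&\text{if }1<p\le2,\\[2pt]
e_k^{p-1}-e_{k+1}^{p-1}&\text{if }p\ge2.
\end{cases}\tag{3.1}$$

*Proof.* Write $x=x^k$, $y=x^{k+1}$, $a=e_k$, $b=e_{k+1}>0$, and $s=\|x-y\|$. For $\lambda\in[0,1]$, let $y_\lambda=\lambda\bar x+(1-\lambda)y\in C$. Using (2.2) with $f(\bar x)\le f(y)$, and then the minimality of $y$ in (HiPPA), we get

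$$\gamma_k\lambda(1-\lambda)\phi(b)\le\gamma_k\big(f(y)-f(y_\lambda)\big)\le h\big(x-y+\lambda(y-\bar x)\big)-h(x-y).\tag{3.2}$$

Setting $\lambda=1$ gives $s\le a$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ in the two outer terms gives

$$0<\gamma_k\phi(b)\le\langle\nabla h(x-y),\,y-\bar x\rangle,\tag{3.3}$$

so $s>0$ by (2.1). By the Cauchy–Schwarz inequality,

$$\langle x-y,y-\bar x\rangle=\langle x-\bar x,y-\bar x\rangle-b^2\le b(a-b).$$

Thus (2.1) and (3.3) yield

$$0<\gamma_k\frac{\phi(b)}{b}\le s^{p-2}(a-b).$$

In particular $b<a$, and with the triangle inequality we have $0<a-b\le s\le a$. If $p\le2$, then $s^{p-2}(a-b)\le(a-b)^{p-1}$. If $p\ge2$, then $s^{p-2}(a-b)\le a^{p-2}(a-b)\le a^{p-1}-b^{p-1}$. ∎

For $p=2$, inequality (3.1) coincides with [2, Lemma 4.8(b)]. For every $p$, its right-hand side vanishes when the two errors are equal, which makes convergence immediate.

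**Theorem 3.2 (Global convergence).** *Under Assumption 2.2, the sequence $\{e_k\}$ is nonincreasing and tends to $0$.*

*Proof.* For each $k$, either $e_{k+1}=0$ or, by Lemma 3.1, $e_{k+1}<e_k$. Hence $\{e_k\}$ is nonincreasing, with a limit $\ell\ge0$. If $\ell>0$, the left-hand side of (3.1) is at least $\gamma_{\min}\phi(\ell)/e_0>0$ for all $k$, while the right-hand side tends to $0$. Therefore $\ell=0$. ∎

### 3.2. Convergence rate analysis

We now insert a power-type lower bound on the modulus into (3.1).

**Theorem 3.3 (Linear and superlinear rates).** *Let Assumption 2.2 hold, and suppose that $\phi(t)\ge\rho t^q$ on $[0,R)$, where $\rho>0$, $q>1$, and $R\in(0,\infty]$. Set $\kappa:=\rho\gamma_{\min}$, and let $\bar k$ be the first index with $e_{\bar k}<R$, so that $\bar k=0$ if $R=\infty$. Then, for all $k\ge\bar k$:*

**(a)** *if $p=q\le2$, then $e_{k+1}\le\big(1+\kappa^{\frac1{p-1}}\big)^{-1}e_k$;*

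**(b)** *if $p=q\ge2$, then $e_{k+1}\le(1+\kappa)^{-\frac1{p-1}}\,e_k$;*

**(c)** *if $p>q$, then $e_{k+1}\le\kappa^{-\frac1{q-1}}\,e_k^{\frac{p-1}{q-1}}$, and $x^k\to\bar x$ Q-superlinearly with order $\frac{p-1}{q-1}$.*

*Proof.* By Theorem 3.2, the index $\bar k$ exists and $e_{k+1}<R$ for $k\ge\bar k$. The inequalities are trivial if $e_{k+1}=0$. Otherwise (3.1) applies, and its left-hand side is at least $\kappa e_{k+1}^{q-1}$.

(a) Taking $(p-1)$th roots gives $\kappa^{1/(p-1)}e_{k+1}\le e_k-e_{k+1}$.

(b) Rearranging gives $(1+\kappa)e_{k+1}^{p-1}\le e_k^{p-1}$.

(c) In both cases of (3.1), the right-hand side is at most $e_k^{p-1}$, so $\kappa e_{k+1}^{q-1}\le e_k^{p-1}$. The rate is superlinear because $e_k\to0$ and $\frac{p-1}{q-1}>1$. ∎

The main theorem of [2] is a special case. We state its bounds on $e_{k+1}/e_k$ in product form, which remains meaningful when $e_k=0$.

**Corollary 3.4 (Ahookhosh–Iusem–Kabgani–Lara [2, Theorem 4.9]).** *Let $f$ be proper, lsc, coercive, and uniformly quasiconvex with modulus $\phi$ on a nonempty closed convex set $C\subseteq\operatorname{dom}f$. Let $\bar x$ be its minimizer on $C$, and let $\{x^k\}$ be generated by (HiPPA) with $0<\gamma_{\min}<\gamma_k<\gamma_{\max}$. Let $\rho>0$.*

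**(a)** *If $q\in(1,2)$, $\phi(t)\ge\rho t^q$ on $[0,1)$, $p\in[q,2)$, and $\gamma_{\min}>1/\rho$, then for all sufficiently large $k$,*

$$e_{k+1}\le(\rho\gamma_{\min})^{-\frac1{p-1}}\,e_k.$$

**(b)** *If $p=2$ and $\phi(t)\ge\rho t^2$ on $[0,\infty)$, then for all $k\in\mathbb N_0$,*

$$e_{k+1}\le\frac{1}{1+\rho\gamma_{\min}}\,e_k.$$

**(c)** *If $p>2$, $\phi(t)\ge\rho t^p$ on $[0,\infty)$, and $\gamma_{\min}>1/\rho$, then for all $k\in\mathbb N_0$,*

$$e_{k+1}\le\Big(\frac{p}{p\rho\gamma_{\min}+\widehat\sigma_p}\Big)^{\frac1{p-1}}e_k,\qquad\widehat\sigma_p:=2^{-\frac{3p-2}2}.$$

**(d)** *If $p>q\ge2$ and $\phi(t)\ge\rho t^q$ on $[0,\infty)$, then for all $k\in\mathbb N_0$,*

$$e_{k+1}\le(\rho\gamma_{\min})^{-\frac1{q-1}}\,e_k^{\frac{p-1}{q-1}}.$$

*The factors in (a)–(c) are less than $1$, and the convergence in (d) is Q-superlinear of order $\frac{p-1}{q-1}$.*

*Proof.* Assumption 2.2 holds. Let $\kappa=\rho\gamma_{\min}$.

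(a) On $[0,1)$ we have $\phi(t)\ge\rho t^q\ge\rho t^p$. Apply Theorem 3.3(a) with exponent $p$ and $R=1$, and note that $(1+\kappa^{1/(p-1)})^{-1}<\kappa^{-1/(p-1)}<1$.

(b), (d) These are Theorem 3.3(b) and (c), respectively, with $R=\infty$.

(c) Apply Theorem 3.3(b) with $R=\infty$, and note that $1+\kappa>\kappa+\widehat\sigma_p/p>1$. ∎

Table 1 compares the two statements.

| Regime | [2, Theorem 4.9] | Theorem 3.3 (every $\kappa>0$) |
|---|---|---|
| $p=q<2$ | factor $\kappa^{-1/(p-1)}$, for $\kappa>1$ | factor $(1+\kappa^{1/(p-1)})^{-1}$ |
| $p=q=2$ | factor $(1+\kappa)^{-1}$ | the same |
| $p=q>2$ | factor $(\kappa+\widehat\sigma_p/p)^{-1/(p-1)}$, for $\kappa>1$ | factor $(1+\kappa)^{-1/(p-1)}$ |
| $p>q\ge2$ | order $(p-1)/(q-1)$ | the same |
| $p>q$, $1<q<2$ | locally linear, for $p<2$ and $\kappa>1$ | order $(p-1)/(q-1)$ |

*Table 1. Rates of HiPPA when $\phi(t)\ge\rho t^q$, with $\kappa=\rho\gamma_{\min}$.*

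The next example shows that the constants in Theorem 3.3 cannot be improved when $q\le2$. We make no such claim for $q>2$.

**Example 3.5 (Sharpness).** Let $q\in(1,2]$, $C=[0,\infty)$, and $f(x)=|x|^q/q$, so that $\bar x=0$. For $0\le u<v$ and $\lambda\in[0,1]$, the point $w=\lambda u+(1-\lambda)v$ satisfies $w\ge(1-\lambda)(v-u)$. By convexity,

$$f(v)-f(w)\ge w^{q-1}(v-w)\ge\lambda(1-\lambda)^{q-1}(v-u)^q\ge\lambda(1-\lambda)(v-u)^q.$$

Hence (2.2) holds with $\phi(t)=t^q$. Take $x^0>0$ and $\gamma_k=\gamma_{\min}=\kappa$. Each subproblem is strictly convex, with negative derivative at $0$ and positive derivative at $x^k$. Its solution therefore lies in $(0,x^k)$ and satisfies

$$\kappa\,e_{k+1}^{q-1}=(e_k-e_{k+1})^{p-1}.$$

For $p=q$, this is equality in Theorem 3.3(a). For $p>q$, we have $e_{k+1}/e_k\to0$, and so $e_{k+1}/e_k^{(p-1)/(q-1)}\to\kappa^{-1/(q-1)}$. Thus both the order and the constant in Theorem 3.3(c) are attained in the limit.

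**Remark 3.6 (Function values and scope).**

**(a)** The second inequality in (3.2) at $\lambda=1$ gives $f(x^{k+1})-f(\bar x)\le e_k^p/(p\gamma_{\min})$. As in [2], this transfers the error bounds to function values.

**(b)** The proofs of Lemma 3.1 and Theorems 3.2 and 3.3 use (2.2) only with $u=\bar x$, and they never use finite dimensionality. Provided that the minimizer and the iterates exist, they hold unchanged in any real inner product space, for sets that are star-shaped at $\bar x$ as in [4].

## 4. Conclusion

Comparing a proximal point with the points between it and the minimizer gives the scalar inequality (3.1). Global convergence of HiPPA follows by passing to the limit in this inequality, and each rate in [2, Theorem 4.9] follows by rearranging it. The resulting bounds hold for every $\gamma_{\min}>0$ and are sharp for $1<q\le2$.
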